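# The speed limit of safe policy gradient in Lipschitz Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A policy-search method is safe if no policy that it executes is worse than the previous one. We determine, up to logarithmic factors, how many updates a safe method needs to reach an $\varepsilon$-stationary Gaussian policy in a Lipschitz Markov Decision Process with discount factor $\gamma$ and closed-loop Lipschitz constant $L$. If the exploration noise is fixed at $\sigma_0$, the answer is $\sqrt\tau/(\sigma_0\varepsilon)$, where $\tau=1/(1-\min\{\gamma,L\})$, and the optimal number of transitions is $\tau^{5/2}/(\sigma_0\varepsilon)^3$. One model-free algorithm attains both rates, independently of dimension. If the learner may also raise the noise, the answer for fixed $\gamma$ and $L$ becomes $1/(\sigma_0^{1-\alpha}\varepsilon)$, where $\alpha=1$ if $\gamma L\le1$ and $\alpha=\log(1/\gamma)/\log L$ otherwise. This rate is attained without knowledge of any Lipschitz constant, using quasi-polynomially many samples. The lower bounds hold for all safe learners that execute policies of the class, including model-based ones.

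**Keywords** Reinforcement learning · Lipschitz continuity · Policy gradient · Monotonic improvement · Minimax complexity

## 1 Introduction

When a controller is trained on a real system, every intermediate policy is actually run. It is then desirable that performance never decrease, and that the controller be replaced as seldom as possible. The usual way to obtain the first property is to maximize a lower bound on the improvement (Kakade and Langford 2002; Pirotta et al. 2013; Schulman et al. 2015). The resulting steps are short, especially when the policy is almost deterministic.

Pirotta et al. (2015) proposed to lengthen these steps by using Lipschitz continuity of the Markov Decision Process (MDP). Their step sizes require known Lipschitz constants and the contraction condition $\gamma L<1$, and they asked whether both requirements can be removed. Papini et al. (2022) obtained safe updates from properties of the policy alone, which gives up any benefit from the regularity of the MDP. With the smoothness constant of Yuan et al. (2022), this approach guarantees an $\varepsilon$-stationary point of the normalized return after order $H/(\sigma_0\varepsilon)^2$ updates, where $H=1/(1-\gamma)$. It uses order $\varepsilon^{-4}$ trajectories. Variance reduction needs only order $\varepsilon^{-3}$ trajectories (Shen et al. 2019; Paczolay et al. 2024; Cesani et al. 2026), but those results concern the returned policy rather than monotonic improvement. Without contraction, value functions are known to remain Hölder continuous (Bernstein and Shimkin 2010; Maran et al. 2023; Wang et al. 2023; Harder and Peitz 2024).

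These works leave open how fast a safe learner can be, and how much Lipschitz continuity can help it. We prove the following minimax rates, with $\tau$ and $\alpha$ as in the abstract.

| Exploration noise | Policy updates | Transitions |
|---|---|---|
| fixed at $\sigma_0$ | $\widetilde\Theta\big(\sqrt\tau/(\sigma_0\varepsilon)\big)$ | $\widetilde\Theta\big(\tau^{5/2}/(\sigma_0\varepsilon)^3\big)$ |
| adjustable, starting at $\sigma_0$ | $\widetilde\Theta\big(1/(\sigma_0^{1-\alpha}\varepsilon)\big)$ | not determined |

In the second row, the discount factor, the Lipschitz constants and the action dimension are fixed. The lower bounds on updates depend on the sample budget only through the square root of its logarithm.

With fixed noise, the optimal number of updates is at most the square root of the previous guarantee, up to logarithms. Lipschitz continuity only replaces $H$ by $\tau$, and the contraction threshold plays no role. With adjustable noise, Lipschitz continuity saves a factor $\sigma_0^{\alpha}$. The dependence on $\sigma_0$ is then polylogarithmic exactly when $\gamma L\le1$. No other choice of metric can remove this threshold, although neither contraction nor the constants are needed to attain the optimal rate.

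Several ingredients come from earlier work. Our first algorithm combines normalized variance-reduced steps (Fang et al. 2018), Hessian-based gradient tracking (Shen et al. 2019), and off-policy optimization between deployments (Thomas et al. 2015; Metelli et al. 2018). Spending past gains on exploration appears in conservative bandits (Wu et al. 2016), and Papini et al. (2020) adapt the policy variance under performance constraints. Huang et al. (2022) study the number of deployments in linear MDPs, without monotonicity.

After fixing the setting (Sect. 2), we derive the required properties of the expected return (Sect. 3). We then give the algorithms for fixed noise (Sect. 4) and adjustable noise (Sect. 5), followed by the matching lower bounds (Sect. 6).

## 2 Preliminaries

This section defines the MDPs, the policies and the learning protocol. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

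### 2.1 Markov Decision Process and policy space

The state space $(\mathcal S,d_{\mathcal S})$ is Polish, the action space is $\mathbb R^m$, and $\gamma\in(0,1)$. Taking action $a$ in state $s$ produces a reward in $[0,1]$ with mean $\mathcal R(s,a)$ and a next state with law $\mathcal P(\cdot|s,a)$. The two may be dependent. Episodes start from a fixed distribution.

A policy is a pair $x=(\theta,\sigma)\in\mathbb R^d\times[\sigma_0,\infty)$, where $0<\sigma_0\le1$. It plays $a_t=\mu_\theta(s_t)+\sigma\xi_t$, with independent standard Gaussian vectors $\xi_t$. Its normalized expected return is
$$J(x)=(1-\gamma)\sum_{t\ge0}\gamma^tF_t(x)\in[0,1],\qquad F_t(x)=\mathbb E_x[r_t].$$

**Assumption 1** (Smooth policies) The mean $\mu_\theta(s)$ is twice continuously differentiable in $\theta$. For every unit vector $v$, the Frobenius norms of $\nabla_\theta\mu_\theta(s)$ and $\partial_v\nabla_\theta\mu_\theta(s)$ are at most $1$.

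This assumption is in force throughout. Other finite bounds reduce to it by rescaling $\theta$.

### 2.2 Lipschitz MDP

Let $\mathcal K$ be the Kantorovich distance. We use the conditions of Rachelson and Lagoudakis (2010) and Pirotta et al. (2015).

**Assumption 2** (Lipschitz MDP and policies) With respect to the metric $d_{\mathcal S}(s,s')+|a-a'|$, the kernel $\mathcal P$ is $L_{\mathcal P}$-Lipschitz in $\mathcal K$ and $\mathcal R$ is $L_{\mathcal R}$-Lipschitz. Every $\mu_\theta$ is $L_\pi$-Lipschitz in the state, and $L_{\mathcal P}(1+L_\pi)\le L$.

Coupling the action noises gives two standard facts. One step under a fixed policy multiplies Kantorovich distances between state distributions by at most $L$. The mean reward of a policy is $L_{\mathcal R}(1+L_\pi)$-Lipschitz in the state. We put
$$H=\frac1{1-\gamma},\qquad \tau=\frac1{1-\min\{\gamma,L\}},\qquad \alpha=\begin{cases}1,&\gamma L\le1,\\ \log(1/\gamma)/\log L,&\gamma L>1.\end{cases}$$

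### 2.3 Safe learners

A learner knows $\gamma$ and the policy class, and starts from $x_0=(\theta_0,\sigma_0)$. It runs episodes with its current policy, observes all states, actions and rewards, and may end an episode at any time. Between episodes it may replace the policy. Each replacement is an *update*. Computation on stored data is not an update.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. A run with policies $x_0,\dots,x_K$ *succeeds* if
$$J(x_0)\le J(x_1)\le\dots\le J(x_K)\qquad\text{and}\qquad|\nabla_\theta J(x_K)|\le\varepsilon .$$
A learner has *budget* $N$ if it never observes more than $N$ transitions. It has *fixed noise* if it always uses $\sigma=\sigma_0$.

With adjustable noise one can ask for more. We call $x$ *jointly $\varepsilon$-stationary* if the full gradient $\nabla J(x)$ has norm at most $\varepsilon$, where the $\sigma$-component is replaced by its positive part when $\sigma=\sigma_0$.

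## 3 Regularity of the expected return

This section isolates the two ways in which Lipschitz continuity enters the upper bounds. We start with estimates that hold in every MDP, proved in the Appendix.

**Lemma 1** *For $\sigma\le1$ we have $\|\nabla^2_\theta F_t\|\le3(t+1)/\sigma^2$. For all $\sigma\ge\sigma_0$, the full gradient and Hessian of $F_t$ have norm at most $Cm(t+1)/\sigma_0^2$. Hence those of $J$ have norm at most $\beta:=CmH/\sigma_0^2$.*

The first use of Lipschitz continuity is to shorten episodes. For an episode of length $n$, define
$$G=(1-\gamma)\sum_{t<n-1}\gamma^tr_t+\gamma^{n-1}r_{n-1}\in[0,1],\qquad J_n(x)=\mathbb E_x[G].$$
Summation by parts gives
$$J-J_n=\sum_{t\ge n-1}\gamma^{t+1}(F_{t+1}-F_t).\tag{1}$$
If $L<\gamma$, assume that $\mathcal S$ has finite diameter $D$ and put $A=1+L_{\mathcal R}(1+L_\pi)D$. Otherwise put $A=1$.

**Lemma 2** *Under Assumption 2, the choice $n=\lceil C\tau\log(2A\tau/(\sigma_0\varepsilon))\rceil$ gives $|\nabla_\theta J-\nabla_\theta J_n|\le\varepsilon/8$ for all $\theta$ and all $\sigma\in[\sigma_0,1]$. With $\tau=H$ and $A=1$, the conclusion holds in every MDP.*

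*Proof* We always have $|F_{t+1}-F_t|\le1$. If $L<\gamma$, the laws of $s_t$ and $s_{t+1}$ are within Kantorovich distance $DL^t$, so $|F_{t+1}-F_t|\le AL^t$. Landau's inequality states that $\sup|g'|^2\le2\sup|g|\sup|g''|$ on the real line. Applying it along lines in $\theta$, together with Lemma 1, gives in both cases
$$\gamma^{t+1}|\nabla_\theta(F_{t+1}-F_t)|\le\sigma_0^{-1}\sqrt{12A(t+2)}\;e^{-t/(2\tau)} .$$
Sum this over $t\ge n-1$ and use (1). □

The second use is to bound the cost of additional noise. The exponent is the known Hölder exponent of the value function.

**Lemma 3** *Under Assumption 2 there is $\Gamma\ge1$ such that*
$$|\partial_\sigma J(\theta,\sigma)|\le\alpha\Gamma\sigma^{\alpha-1},\qquad |J(\theta,\sigma)-J(\theta,\sigma')|\le\Gamma\sigma^\alpha\qquad(\sigma_0\le\sigma'\le\sigma).$$
*The constant $\Gamma$ depends only on $\gamma,L,L_{\mathcal R},m$, except for a factor $\log(2/\sigma_0)$ when $\gamma L=1$.*

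*Proof* Constants in this proof may depend on $\gamma,L,L_{\mathcal R},m$. Changing the first action by a distance $b$ changes the expected reward at time $t$ by at most $\min\{1,L_{\mathcal R}L^tb\}$. Thus the normalized action-value function $Q(s,\cdot)$ has modulus of continuity
$$\omega(b)=(1-\gamma)\sum_t\gamma^t\min\{1,L_{\mathcal R}L^tb\}.$$
If $\gamma L<1$, then $\omega(b)\le Cb$. Otherwise, split the sum where $L^tb$ first exceeds $1$. This gives $\omega(b)\le Cb^\alpha$ if $\gamma L>1$, and $\omega(b)\le Cb\log(2+1/b)$ if $\gamma L=1$.

The policy gradient theorem (Sutton et al. 1999), with a baseline, gives
$$\partial_\sigma J=\sum_t\gamma^t\,\mathbb E\Big[\frac{|\xi_t|^2-m}{\sigma}\big(Q(s_t,a_t)-Q(s_t,\mu_\theta(s_t))\big)\Big].$$
Since $\omega(\sigma|\xi|)\le(1+|\xi|)\omega(\sigma)$, we get $|\partial_\sigma J|\le C\omega(\sigma)/\sigma$. The second claim follows by integration. □

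## 4 Updating policy parameters

This section shows that the data of one policy support a safe ascent path of length about $\sigma/\sqrt\tau$, whatever the accuracy $\varepsilon$. Let $\sigma\in[\sigma_0,1]$, take $n$ from Lemma 2, and set
$$p=\Big\lceil C\log\frac{2n}{\sigma_0\varepsilon\delta}\Big\rceil\ge2,\qquad \rho=\frac{\sigma}{8p\sqrt n},\qquad h=\frac{\varepsilon\rho^2}8,\qquad M=\Big\lceil\frac8{\varepsilon\rho}\Big\rceil .$$
Note that $\rho\le Mh\le2\rho$. Derivatives in this section are taken in $\theta$.

We use the following inequality for Euclidean martingale differences $X_i$ and $q\ge2$ (see Pinelis 1994; Rio 2009):
$$\Big\|\sum_iX_i\Big\|_q^2\le(q-1)\sum_i\|X_i\|_q^2 .\tag{2}$$
Indeed, if $\mathbb E[Y|X]=0$, the function $t\mapsto\|X+tY\|_q^2$ has derivative zero at $0$. By Hölder's inequality, its second derivative is at most $2(q-1)\|Y\|_q^2$. Induction gives (2).

Consider an episode of length $n$ generated by $(\bar\theta,\sigma)$. Let $W_\theta$ be its likelihood ratio for $\theta$ against $\bar\theta$, and let $S_\theta=\nabla\log W_\theta$. For a unit vector $v$, the vectors
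$$Y(\theta)=W_\theta G\,S_\theta,\qquad Y'(\theta,v)=W_\theta G\,\big(S_\theta S_\theta^{\mathsf T}v+\partial_vS_\theta\big)$$
have expectations $\nabla J_n(\theta)$ and $\nabla^2J_n(\theta)v$.

**Lemma 4** *If $|\theta-\bar\theta|\le2\rho$, then $\|Y(\theta)\|_p\le1/\rho$ and $\|Y'(\theta,v)\|_p\le1/\rho^2$.*

*Proof* Put $B=\sqrt n/\sigma\ge1$. Under the policy $\theta$,
$$S_\theta=\frac1\sigma\sum_t\nabla\mu_\theta(s_t)^{\mathsf T}\xi_t,\qquad \partial_vS_\theta=\frac1\sigma\sum_t\partial_v\nabla\mu_\theta(s_t)^{\mathsf T}\xi_t-\frac1{\sigma^2}\sum_t\nabla\mu_\theta(s_t)^{\mathsf T}\nabla\mu_\theta(s_t)v .$$
A matrix of Frobenius norm at most $1$ maps a standard Gaussian to a vector of $L^q$ norm at most $\sqrt q$. By (2), under $\theta$ we therefore have $\|S_\theta\|_q\le qB$ and $\|\partial_vS_\theta\|_q\le2qB^2$.

Conditioning on one step at a time gives $\mathbb E_{\bar\theta}W_\theta^q\le\exp(q^2B^2|\theta-\bar\theta|^2/2)$. For any function $V$ of the episode, the Cauchy–Schwarz inequality then yields
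$$\mathbb E_{\bar\theta}|W_\theta V|^p\le\big(\mathbb E_{\bar\theta}W_\theta^{2p-1}\big)^{1/2}\big(\mathbb E_\theta|V|^{2p}\big)^{1/2}\le e^p\big(\mathbb E_\theta|V|^{2p}\big)^{1/2}.$$
Hence $\|Y\|_p\le2epB$ and $\|Y'\|_p\le e(16p^2+4p)B^2$. The claim follows because $1/\rho=8pB$. □

**Algorithm 1** (One update from $(\bar\theta,\sigma)$) Every episode below is new and is generated by $(\bar\theta,\sigma)$.

1. Set $\theta=\bar\theta$. Let $g$ be the average of $Y(\theta)$ over $64pM^2$ episodes.
2. Repeat $M$ times:
   - If $|g|\le3\varepsilon/4$, update the policy to $\theta$ and stop learning.
   - Put $v=g/|g|$. Add to $g$ the average of $hY'(\theta+Uhv,v)$ over $64pM$ episodes, with an independent uniform $U\in[0,1]$ for each.
   - Replace $\theta$ by $\theta+hv$.
3. Update the policy to $\theta$.

**Theorem 1** *In the setting of Lemma 2, run Algorithm 1 with $\sigma=\sigma_0$ until it stops, but at most $1+3/(\varepsilon\rho)$ times. The run succeeds with probability at least $1-\delta$. It uses*
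$$\widetilde O\Big(\frac{\sqrt\tau}{\sigma_0\varepsilon}\Big)\ \text{updates}\qquad\text{and}\qquad\widetilde O\Big(\frac{\tau^{5/2}}{(\sigma_0\varepsilon)^3}\Big)\ \text{transitions},$$
*where $\widetilde O$ hides only powers of $\log(2A\tau/(\sigma_0\varepsilon\delta))$. With $\tau=H$ and $A=1$, this holds in every MDP.*

*Proof* All inner points lie within $2\rho$ of $\bar\theta$. The conditional mean of each increment of $g$ is $\nabla J_n(\theta+hv)-\nabla J_n(\theta)$. Thus $g-\nabla J_n(\theta)$ is a sum of martingale differences, one per episode. By Lemma 4 and (2), at each inner step
$$\|g-\nabla J_n(\theta)\|_p^2\le p\Big(\frac{4}{64pM^2\rho^2}+\frac{4Mh^2}{64pM\rho^4}\Big)\le\frac{\varepsilon^2}{512}\le\Big(\frac{\varepsilon}{8e}\Big)^2 .$$
By Markov's inequality, the error exceeds $\varepsilon/8$ with probability at most $e^{-p}$. The run has at most $CM^2$ inner steps. By the choice of $p$, all errors are at most $\varepsilon/8$ with probability at least $1-\delta$.

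On this event, Lemma 2 shows that stopping implies $|\nabla J|\le\varepsilon$. Lemma 4 also gives $\|\nabla^2J_n\|\le\rho^{-2}$. Along every inner step, the directional derivative of $J$ is therefore at least
$$\frac{3\varepsilon}4-\frac\varepsilon8-\frac h{\rho^2}-\frac\varepsilon8=\frac{3\varepsilon}8 .$$
So no update decreases $J$, and every update made in step 3 gains at least $3\varepsilon\rho/8$. Since $J\in[0,1]$, the algorithm stops within the allowed number of calls. Each call uses at most $128pM^2n$ transitions. □

## 5 Updating the exploration noise

The length of a safe step is proportional to $\sigma$, so a learner can accelerate by spending its gains on more noise. This section gives two ways to do so. Here $\widetilde O$ also hides constants depending on $\gamma,L,L_{\mathcal R},m$.

### 5.1 Known constants

A simple rule explains the exponent. Use Algorithm 1 with $\tau=H$ and $A=1$, recomputing $\rho,h,M$ from the current noise. In step 3, also replace $\sigma$ by
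$$\min\{1,\ \sigma+\varepsilon\rho\,\sigma^{1-\alpha}/(8\Gamma)\}.$$

**Proposition 1** *Under Assumption 2, with probability at least $1-\delta$ this learner succeeds within $\widetilde O(\sigma_0^{\alpha-1}/\varepsilon)$ updates and $\widetilde O(\sigma_0^{\alpha-3}/\varepsilon^3)$ transitions.*

*Proof* By Lemma 3, the added noise costs at most $\varepsilon\rho/8$. The proof of Theorem 1 therefore applies, with a net gain of at least $\varepsilon\rho/4$ per update in step 3. For $r<1$, at most $1+64\Gamma p\sqrt n\,r^{\alpha-1}/\varepsilon$ updates start from a noise in $[r,\min\{2r,1\})$. At most $1+32p\sqrt n/\varepsilon$ start from $\sigma=1$. Sum over $r=2^i\sigma_0$. Each update uses $\widetilde O((\sigma_0\varepsilon)^{-2})$ transitions. □

This rule needs $\alpha$ and $\Gamma$, and it never removes the noise that it has added. The next algorithm corrects both defects.

### 5.2 Unknown constants

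The learner follows a gradient ascent path on stored data. The policies that it executes are noisier versions of points on this path, chosen so that their returns increase only slightly. As the path climbs, more noise is needed to hold the return down, and the data reach farther. Put
$$\Lambda=\log\frac{2mH}{\sigma_0\varepsilon},\qquad \iota=\frac{(\sigma_0\varepsilon)^2}{128}.$$

*Queries.* We call $(\theta,\sigma)$ *visible* from $(\bar\theta,\bar\sigma)$ if $|\theta-\bar\theta|\le2\bar\sigma$ and $\sigma_0\le\sigma\le3\bar\sigma$. A *query* at $x$ returns estimates of $J(x)$ and $\nabla J(x)$. It is *accurate* if both errors are at most $\iota/8$. The next lemma is proved in the Appendix.

**Lemma 5** *In every MDP, if $x$ is visible from $\bar x$ and $\bar\sigma\le6/\varepsilon$, then $e^{CmH\Lambda^2}/\delta'$ transitions of $\bar x$ suffice to answer a query at $x$ accurately with probability at least $1-\delta'$. The data can be collected before $x$ is chosen.*

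*The trail.* A *trail* is a polygonal path $v(u)=(\theta_v(u),\sigma_v(u))$, parametrized by arc length. To extend it, query the gradient at its last vertex and call the estimate $g$. If the vertex has noise $\sigma_0$ and $g_\sigma\le\varepsilon/8$, set $g_\sigma=0$. If now $|g|\le\varepsilon/2$, declare the vertex *terminal*. Otherwise move in the direction of $g$ for a length $\varepsilon/(8\beta)$, stopping early if the noise would fall below $\sigma_0$.

Suppose the queries are accurate. Then a terminal vertex is jointly $\varepsilon$-stationary, and Lemma 1 gives
$$\frac{d}{du}J(v(u))\ge\frac\varepsilon2-\frac\varepsilon8-\frac\varepsilon8=\frac\varepsilon4 .\tag{3}$$
A trail therefore has length at most $4/\varepsilon$. Of any two consecutive segments, at least one has full length.

*The skyline.* For a height $y\ge\sigma_0$, define the policy
$$\Psi(u,y)=\big(\theta_v(u),\ \max\{y,\sigma_v(u)\}\big).$$
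The algorithm works in phases. Let $\Sigma$ be the noise of the current policy when a phase begins. The trail will always be such that this policy equals $\Psi(0,\Sigma)$. Put $(u_0,y_0)=(0,\Sigma)$. To each point $(u_i,y_i)$ chosen in the phase, attach the box
$$\mathcal B_i=\{(u,y):\ u\ge0,\ |u-u_i|\le y_i,\ \sigma_0\le y\le2\min\{y_i,\Sigma\}\}.$$
Since $v$ has unit speed, $\Psi(\mathcal B_i)$ is visible from $\Psi(u_i,y_i)$. So is $v(u)$ whenever $|u-u_i|\le2y_i$.

Each new point will lie in an earlier box, so the bases of the boxes cover an interval $[0,u_{\max}]$. The *skyline* is the boundary of their union relative to $[0,\infty)\times[\sigma_0,\infty)$. It is a path of horizontal and vertical segments from $(0,2\Sigma)$ to $(u_{\max},\sigma_0)$.

**Algorithm 2** (One phase) In the first phase, the trail consists of the point $x_0$.

1. Query the return of the current policy and call the estimate $\hat\lambda$. Put $\lambda_j=\hat\lambda+j\iota$.
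2. For $j=1,2,\dots$:
   - (a) Extend the trail until its length is at least $u_{j-1}+2y_{j-1}$. If a terminal vertex is found, update the policy to it and stop learning.
   - (b) Walk along the skyline of $\mathcal B_0,\dots,\mathcal B_{j-1}$, starting from $(0,2\Sigma)$. Query $J\circ\Psi$ at points at most $\iota/(8\beta)$ apart along it, including both ends. Let $(u_j,y_j)$ be the first point whose estimate is at least $\lambda_j$. Update the policy to $\Psi(u_j,y_j)$.
   - (c) If $y_j=2\Sigma$, end the phase. If the estimated return of the new policy exceeds that of $v(u_j)$ by more than $\iota/4$, start a new trail at the new policy. Otherwise keep the part of the trail from $u_j$ onward, with arc length measured from there.

**Theorem 2** *Algorithm 2 can be run with budget $e^{CmH\Lambda^2}/\delta$, knowing only $\gamma$, $\varepsilon$, $\delta$ and the policy class, so that the following hold with probability at least $1-\delta$.*

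1. *In every MDP the run succeeds, and its last policy is jointly $\varepsilon$-stationary.*
2. *If $J$ is nonincreasing in $\sigma$, the last policy has noise $\sigma_0$.*
3. *Under Assumption 2, the number of updates is at most $C\Lambda^2\,\Gamma\,\sigma_0^{\alpha-1}/\varepsilon$.*

*Proof* We first assume that all queries are accurate.

*Separation.* Group the points of a phase with $y_i<2\Sigma$ into classes $y_i\in[r,2r)$, where $r=2^k\sigma_0$. Two points in one class satisfy
$$|u_i-u_j|\ge r.\tag{4}$$
Otherwise the later point would be in the relative interior of the earlier box, and so not on the skyline.

Step (b) is reached only if $2\Sigma\le4/\varepsilon$, and all $u_i$ are at most $4/\varepsilon$. A class thus has at most $1+4/(\varepsilon r)\le8/(\varepsilon r)$ points. Summing over classes gives $j\le16/(\sigma_0\varepsilon)$, that is, $j\iota\le\sigma_0\varepsilon/8$.

The value of $\Sigma$ at least doubles between phases, so there are at most $C\Lambda$ phases. Every policy chosen in step (b) has noise at most $\max\{2\Sigma,\Sigma+4/\varepsilon\}\le6/\varepsilon$.

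*Monotonicity.* Let $\lambda$ be the return at the start of a phase. Step (c) ensures that $J(v(0))\ge\lambda-\iota/2$. By (3),
$$J(v(u))\ge\lambda-\iota/2+\varepsilon u/4 .\tag{5}$$
Since $j\iota\le\sigma_0\varepsilon/8$ and $\iota\le\sigma_0\varepsilon/128$, we also have
$$\lambda_j+\iota\le\lambda-\iota/2+\sigma_0\varepsilon/4 .\tag{6}$$
The last point of the skyline corresponds to $v(u_{\max})$, and $u_{\max}\ge\sigma_0$. By (5) and (6), its estimate is at least $\lambda_j$. So step (b) finds a point, whose return is at least $\lambda_j-\iota/8$.

If $y_j<2\Sigma$, this point has a predecessor on the skyline with estimate below $\lambda_j$. The function $J\circ\Psi$ is $\beta$-Lipschitz along the skyline, so
$$J(\Psi(u_j,y_j))\le\lambda_j+\iota/4 .\tag{7}$$
This also holds for $j=0$. Consecutive levels differ by $\iota$, so every update in step (b) increases the return.

Consider the final update, in step (a). If $j=1$ and the trail was started at the current policy, the update is safe by (3). Otherwise the trail already has length at least $\sigma_0$. This includes a trail kept in step (c), because step (a) leaves a length of at least $u_{\max}+\sigma_0$. The update is then safe by (5), (6) and (7). This proves the first claim.

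If $J$ is nonincreasing in $\sigma$, then always $g_\sigma\le\varepsilon/8$, so the trail stays at noise $\sigma_0$. Step (c) never starts a new trail. This proves the second claim.

*Counting updates.* Let $y_j<2\Sigma$. By Lemma 3 and (5),
$$J(\Psi(u_j,y_j))\ge\lambda-\iota/2+\varepsilon u_j/4-\Gamma y_j^\alpha .$$
Comparing with (6) and (7) gives
$$u_j\le\sigma_0+4\Gamma y_j^\alpha/\varepsilon .$$
By (4), the class $[r,2r)$ has at most $2+8\Gamma r^{\alpha-1}/\varepsilon$ points. There are at most $C\Lambda$ classes and $C\Lambda$ phases, and $r\ge\sigma_0$. This proves the third claim.

*Answering the queries.* In every MDP, the bounds above limit the numbers of updates, trail vertices and queried skyline points by a known number $T\le e^{C\Lambda}$. The learner halts if one of these a priori bounds fails or step (b) finds no point.

With each policy it collects $T$ independent batches as in Lemma 5, with $\delta'=\delta/T$. Every query point is visible from a policy already executed, and the query uses an unread batch of that policy. Given that policy, the batch is independent of the query point. A union bound completes the proof. □

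For fixed $\gamma$ and $m$, the budget is quasi-polynomial in $1/(\sigma_0\varepsilon)$. It does not depend on $d$ or on the state space.

## 6 Lower bounds

This section shows that the rates of Theorems 1 and 2 are optimal up to logarithms. The hard instances have $d=1$, $\theta_0=0$, $L_\pi=0$, $L_{\mathcal R}\le1$ and diameter at most $4$. A learner is *reliable* for $(\gamma,L)$ if it succeeds with probability at least $9/10$ on every such instance that satisfies Assumption 2. It may know all these constants.

### 6.1 Fixed noise

We compare a gentle slope with slopes that end in a cliff at an unknown position $z$.

**Lemma 6** *Let $0<w\le Z$. Let $\mathcal M_*$ and $\mathcal M_z$, $z\in[0,Z]$, have the same spaces and initial state, and returns $J_*$ and $J_z$. Let $\mathrm{kl}_z(s,a)$ be the Kullback–Leibler divergence of the law of the reward and next state in $\mathcal M_*$ from that in $\mathcal M_z$. Suppose that:*

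1. *$J_*$ is strictly increasing, and $J_*'>\varepsilon$ on $[0,2Z]$.*
2. *$J_z(\theta')<J_z(\theta)$ whenever $0\le\theta\le z$ and $\theta'\ge z+\max\{w,z-\theta\}$.*
3. *$\mathrm{kl}_z\le1$ everywhere. For each $t$ and $\theta$, except with probability at most $1/(200N^2)$ under policy $\theta$ in $\mathcal M_*$, the value $\mathrm{kl}_z(s_t,a_t)$ is $0$ if $\theta\le z$ and at most $\chi$ if $\theta<z+w$.*

*If a fixed-noise learner with budget $N$ succeeds with probability at least $9/10$ on each of these MDPs, then $\mathbb E_*K\ge Z/(4w)$ and $N\ge Z/(5\chi w)$.*

*Proof* Let $E_z$ be the event that there is a first parameter $\theta_j\ge z+w$, and that some earlier $\theta_i\in[0,z]$ satisfies $z-\theta_i\le\theta_j-z$. By condition 2, $\mathbb P_z(E_z)\le0.1$.

A successful run in $\mathcal M_*$ has nondecreasing parameters and ends beyond $2Z$. In such a run, $E_z$ holds whenever $z$ lies in the first half of an interval $[\theta_i,\theta_{i+1})$. Hence
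$$\frac1Z\int_0^Z\mathbb P_*(E_z)\,dz\ge0.45 .\tag{8}$$
There are at most $N$ nonempty episodes, each of length at most $N$. So the expected number of exceptional transitions in condition 3 is at most $1/200$.

Let $E_z'$ be the part of $E_z$ on which no parameter in $(z,z+w)$ precedes $\theta_j$. This event is decided when the learner first selects a parameter above $z$. By the chain rule, the two laws of the history up to that moment have divergence at most $1/200$. Pinsker's inequality gives $\mathbb P_*(E_z')\le0.15$. In any run, the values of $z$ for which $E_z\setminus E_z'$ holds have measure at most $Kw$. By (8), $w\,\mathbb E_*K\ge0.3Z$.

Next, let $N_z$ count the transitions made with parameters in $(z,z+w)$, so that $\int N_z\,dz\le Nw$. Until $E_z$ is decided, the divergence is at most $1/200+\chi\,\mathbb E_*N_z$. By (8) and the inequalities of Pinsker and Jensen,
$$0.35\le\sqrt{\tfrac12\big(1/200+\chi Nw/Z\big)} .$$
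This gives $\chi Nw/Z\ge0.24$. □

**Theorem 3** *There is an absolute $c>0$ such that, for all $\gamma$, $L$, $\sigma_0\le1$ and $\varepsilon\le c$, the following holds on one fixed instance. Every reliable fixed-noise learner with budget $N$ satisfies*
$$\mathbb EK\ge\frac{c\sqrt\tau}{\sigma_0\varepsilon\sqrt{\log(N\tau/(\sigma_0\varepsilon))}},\qquad N\ge\frac{c\,\tau^{5/2}}{(\sigma_0\varepsilon)^3\log^{3/2}(\tau/(\sigma_0\varepsilon))}.$$

*Proof* *Construction.* Take $m=1$ and $\mu_\theta=\theta$. Put
$$\ell=\max\{0,1-2/\tau\},\qquad\kappa=512\varepsilon\le\tfrac14,\qquad Z=\frac1{4\kappa},\qquad w=C\sigma_0\sqrt{\frac{\log(N\tau/(\sigma_0\varepsilon))}{\tau}} .$$
Suppose for now that $w\le Z$. Let $\bar a$ be $\kappa a$ clipped to $[-1,1]$, and let $\phi(\theta)=\mathbb E_\theta\bar a$. Then $\phi(0)=0$, $0<\phi'\le\kappa$, and $\phi'\ge\kappa/2$ on $[0,2Z]$.

The state $(y,u,b)$ lies in $[-1,1]\times[0,1]\times\{0,1\}$, with the taxicab metric, and starts at zero. The first two coordinates evolve by
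$$y'=\ell y+(1-\ell)\bar a,\qquad u'=\ell u+1-\ell .$$
With probability $\ell$ we set $b'=b$. Otherwise $b'$ is a Bernoulli variable with mean $q$. The reward is $b'$. The instances differ only in $q$:
$$q_*=\frac12+\frac{\bar a}{64},\qquad q_z=q_*-\frac14\Big(y'-\phi(z)u'-\frac{\kappa w}8\Big)_+ .$$
All these values lie in $[1/5,4/5]$, and the mean reward is $1$-Lipschitz.

If $\tau\le2$, then $\ell=0$. The state then has no effect, so we replace the state space by one point and get $L_{\mathcal P}=0$. If $\tau>2$, then $L\ge1-1/\tau=(1+\ell)/2$. The Lipschitz constant of the kernel is at most $\ell$ in $b$, at most $\ell(1+(1-\ell)/4)$ in $y$ and $u$, and at most $2\kappa$ in $a$. Each of these is at most $L$.

*Condition 1.* Let $\psi=(1-\ell)/(1-\gamma\ell)$. Since $1-\ell\ge1-\gamma$, we have $\psi\in[1/2,1]$. Solving the linear recursions gives
$$J=\psi(1-\gamma)\sum_t\gamma^t\,\mathbb Eq_t,\qquad(1-\gamma)\sum_t\gamma^tu_{t+1}=\psi,\qquad\mathbb E_\theta y_t=\phi(\theta)u_t,$$
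where $q_t$ is the value of $q$ at time $t$. Thus $J_*=\psi(1/2+\phi/64)$, whose slope on $[0,2Z]$ is at least $\kappa/256=2\varepsilon$.

*Condition 3.* As a function of the Gaussian noises, $y_{t+1}$ is Lipschitz with constant $\kappa\sigma_0\sqrt{2/\tau}$. By Gaussian concentration, it exceeds its mean by more than $\kappa w/8$ with probability at most
$$\eta=\exp\big(-w^2\tau/(256\sigma_0^2)\big).$$
For $C$ large enough, $\eta\le1/(200N^2)$ and $\eta<\kappa w/32$. Outside this event, $q_z=q_*$ if $\theta\le z$, and $q_*-q_z\le\kappa w/4$ if $\theta<z+w$. By convexity of the divergence, $\mathrm{kl}_z\le7(1-\ell)(q_*-q_z)^2\le1$. So condition 3 holds with $\chi=\kappa^2w^2/\tau$.

*Condition 2.* Let $\Delta=\phi(\theta')-\phi(z)$, so that $\Delta\ge\frac\kappa2\max\{w,z-\theta\}$. Then $\phi(z)-\phi(\theta)\le2\Delta$, and hence $J_*(\theta')-J_*(\theta)\le3\psi\Delta/64$. On the other hand,
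$$J_*(\theta')-J_z(\theta')\ge\frac\psi4\Big(\psi\Delta-\frac{\kappa w}8\Big)\ge\frac{\psi\Delta}{16},\qquad J_*(\theta)-J_z(\theta)\le\frac{\psi\eta}4<\frac{\psi\Delta}{64}.$$
Together these give $J_z(\theta')<J_z(\theta)$.

*Conclusion.* Lemma 6 yields $\mathbb E_*K\ge1/(16\kappa w)$ and $N\ge\tau/(20\kappa^3w^3)$. If $w>Z$, the claimed bound on updates follows from $\mathbb E_*K\ge0.9$, which holds because $\theta_0$ is not $\varepsilon$-stationary. For the bound on $N$ we may assume that $N\le(\tau/(\sigma_0\varepsilon))^3$. Then $w\le Z$ for small $c$, and the claim follows. □

### 6.2 Adjustable noise

The learner can now explore more widely. It can also hide a loss by lowering its noise in the same update. The next construction limits both options.

**Theorem 4** *Fix $\gamma$ and $L$. There is $c=c(\gamma,L)>0$ such that, for all $\sigma_0,\varepsilon\le c$, the following holds on one fixed instance with deterministic transitions and rewards. Every reliable learner with budget $N$ satisfies*
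$$\mathbb EK\ge\frac{c\,\sigma_0^{\alpha-1}}{\varepsilon\sqrt{\log(2N)}} .$$
*This remains true if monotonicity is weakened to $J(x_j)\ge J(x_0)$ for all $j$.*

*Proof* Constants in this proof may depend on $\gamma$ and $L$. Take $m=2$ and $\mu_\theta=(\theta,0)$, and write $a=(a^1,a^2)$. For $z\ge0$ and $w>0$, define
$$e_*(a)=\min\{1,|a^2|/2\},\qquad e_z(a)=\min\big\{1,\ \big(|a^2|+(a^1-z-w/2)_+\big)/2\big\}.$$
Below, $e$ is $e_*$ in $\mathcal M_*$ and $e_z$ in $\mathcal M_z$. The state $y\in[0,1]$ starts at $0$. If $\gamma L>1$, it evolves by $y'=\min\{1,Ly+e(a)\}$. Otherwise $y'=0$. The reward is
$$\tfrac34+c_1\bar a-\tfrac14\big(y+e(a)\big),$$
where $\bar a$ is $\kappa a^1$ clipped to $[-1,1]$. For $c_1\le1/4$ and $\kappa\le1$, these instances satisfy the required Lipschitz conditions.

Write $J=3/4+c_1\mathbb E\bar a-\Pi$, where $\Pi$ is the normalized discounted penalty. If $\gamma L>1$, then $y_t\ge\min\{1,L^{t-1}e(a_0)\}$ for $t\ge1$. Taking the first $t$ at which this bound equals $1$ gives $\Pi\ge c\,\mathbb E\,e(a_0)^\alpha$. If $\gamma L\le1$, the same inequality comes from the term $t=0$.

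Also $e(a)\le|a|$. So when $\gamma L>1$, the initial policy has $\mathbb Ey_t\le\min\{1,CL^t\sigma_0\}$, and we can sum as in Lemma 3. In both cases there are $c_0,C_0>0$ such that
$$\Pi_*(x_0),\ \Pi_z(x_0)\le C_0\sigma_0^\alpha,\qquad\Pi_*(\theta,\sigma)\ge c_0\min\{\sigma,1\}^\alpha,\tag{9}$$
$$\Pi_z(\theta,\sigma)\ge c_0\min\{\theta-z,1\}^\alpha\qquad(\theta\ge z+w).\tag{10}$$
For (10), note that $a_0^1\ge\theta$ with probability $1/2$. Choose
$$c_1=\min\{c_0,1\}/4,\qquad\kappa=4\varepsilon/c_1,\qquad Z=\sigma_0^\alpha/\kappa .$$
The mean $\mathbb E\bar a$ has the sign of $\theta$, and it is at most $\min\{1,\kappa\theta\}$ for $\theta\ge0$.

*Little noise is affordable.* In $\mathcal M_*$, consider a policy with $\theta\le Z$ that is no worse than $x_0$. The penalty $\Pi_*$ does not depend on $\theta$ and is nondecreasing in $\sigma$, so $\theta\ge0$. By (9), for small $\sigma_0$ we have $\sigma\le C_1\sigma_0$. At such a policy $\partial_\theta J_*\ge c_1\kappa/2=2\varepsilon$. A successful run must therefore pass $Z$, and until then its noise is at most $C_1\sigma_0$.

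*A cliff cannot be offset.* Let $z\in[0,Z]$ and $w=C\sigma_0\sqrt{\log(2N)}$. For $\theta\ge z+w$ we have $\mathbb E\bar a\le\sigma_0^\alpha+\min\{\theta-z,1\}$. By (9) and (10), for every $\sigma$,
$$J_z(\theta,\sigma)-J_z(x_0)\le(C_0+1)\sigma_0^\alpha-\tfrac12c_0\min\{w,1\}^\alpha<0,$$
provided that $C$ is large and $\sigma_0$ is small.

*Counting.* Let $E_z$ be the event that the learner leaves the set $\{\theta\le z,\ \sigma\le C_1\sigma_0\}$, and that its first policy outside has $\theta\ge z+w$. By the previous paragraph, $\mathbb P_z(E_z)\le0.1$.

Inside that set, each action has $a^1>z+w/2$ with conditional probability at most $1/(20N)$, for $C$ large. The two MDPs agree on all other actions. Coupling the two runs gives $\mathbb P_*(E_z)\le0.15$.

In a successful run on $\mathcal M_*$, the event $E_z$ holds unless some $\theta_j$ lies in $(z,z+w)$. This excludes a set of $z$ of measure at most $Kw$. Integrating over $[0,Z]$ gives $0.9Z-w\,\mathbb E_*K\le0.15Z$, which proves the theorem. □

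At the budget of Theorem 2, the factor $\sqrt{\log N}$ is $O(\Lambda)$ for fixed $\gamma$, $m$ and $\delta$. Thus Theorems 2 and 4 match up to logarithms. Theorem 3 still applies at this budget, so the speed-up cannot be obtained from the additional samples alone.

## 7 Conclusions

We have determined the minimax number of safe updates for Gaussian policies in Lipschitz MDPs, up to logarithmic factors. With fixed noise, Lipschitz continuity shortens the effective horizon and gives no further worst-case benefit. With adjustable noise, it reduces the number of updates by a factor $\sigma_0^\alpha$, and this gain is available without knowing the constants. The boundary $\gamma L=1$ separates polylogarithmic from polynomial dependence on the initial noise.

The results have three limitations. First, the sample budget of Algorithm 2 is exponential in $mH$. Proposition 1 has a polynomial budget, but it needs the constants and guarantees stationarity only in $\theta$. We do not know whether Theorem 2 can be achieved with a polynomial budget. Second, Algorithm 2 minimizes updates rather than regret, and most of its intermediate improvements are very small. Third, the lower bounds concern learners that execute only Gaussian policies of the given class, and do not cover mixtures or heavy-tailed exploration.

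## Appendices

### Proof of Lemma 1

Let $l(x)$ be the log-likelihood of the first $t+1$ transitions. Assumption 1 and the Gaussian tails allow differentiation under the expectation, so
$$\nabla F_t=\mathbb E[r_t\nabla l],\qquad\nabla^2F_t=\mathbb E\big[r_t(\nabla l\,\nabla l^{\mathsf T}+\nabla^2l)\big].$$
The score
$$\nabla l=\frac1\sigma\sum_{j\le t}\big(\nabla_\theta\mu_\theta(s_j)^{\mathsf T}\xi_j,\ |\xi_j|^2-m\big)$$
is a sum of martingale differences. Its two blocks have second moments at most $(t+1)/\sigma^2$ and $2m(t+1)/\sigma^2$.

Applied to a fixed unit vector, one step's contribution to the $\theta\theta$-block of $\nabla^2l$ has expected norm at most $\sigma^{-2}+\sigma^{-1}$. Its contributions to the other blocks are $-2\sigma^{-2}\nabla_\theta\mu_\theta^{\mathsf T}\xi_j$ and $\sigma^{-2}(m-3|\xi_j|^2)$. Adding these bounds proves the claims for $F_t$. The claim for $J$ follows from $(1-\gamma)\sum_t\gamma^t(t+1)=H$. □

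### Proof of Lemma 5

Take $n=\lceil CH\Lambda\rceil$. By (1) and Lemma 1, $J_n$ and $\nabla J_n$ are within $\iota/32$ of $J$ and $\nabla J$. For an episode of length $n$, let $V=G\cdot(1,\nabla l(x))$. Then
$$\mathbb E_xV=(J_n(x),\nabla J_n(x)),\qquad\mathbb E_x|V|^2\le Cmn/\sigma_0^2 .$$
Let $W$ be the likelihood ratio of $x$ against $\bar x$. Under $x$, visibility gives $|a_t-\mu_{\bar\theta}(s_t)|\le\bar\sigma(2+3|\xi_t|)$, and therefore
$$\log W\le mn\log\frac6{\sigma_0\varepsilon}+\sum_{t<n}\big(4+9|\xi_t|^2\big).$$
Put $W_{\max}=e^{Cmn\Lambda}$. For $C$ large enough, the chi-squared tail bound gives
$$\mathbb P_x(W>W_{\max})\;\mathbb E_x|V|^2\le(\iota/32)^2 .$$
Under $\bar x$, the vector $WV\mathbf 1\{W\le W_{\max}\}$ thus estimates $\mathbb E_xV$ with bias at most $\iota/32$. Its second moment is at most $W_{\max}\mathbb E_x|V|^2$. By Chebyshev's inequality, its average over $CW_{\max}mn/(\sigma_0^2\iota^2\delta')$ episodes is within $\iota/16$ of its mean with probability at least $1-\delta'$. The three errors add up to $\iota/8$, and the number of transitions is at most $e^{CmH\Lambda^2}/\delta'$. □
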